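# The Standard BFGS Method Is Noise-Tolerant up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy the BFGS method loses when functions and gradients contain errors and nothing is done about them. Shi, Xie, Byrd and Nocedal protect the update by lengthening the differencing interval until a noise control condition holds. For strongly convex functions, their method reduces the gradient to a multiple of the noise level $\epsilon$. We show that the unmodified method reduces it to $O(\epsilon\log(1/\epsilon))$, and satisfies the noise control condition automatically along the way. The logarithm cannot be removed, with or without update skipping, even for three variables and a condition number arbitrarily close to one. Both results rest on a property of the classical iteration: the condition number of the $k$th BFGS matrix is $O(k^2)$, and this order is attained. We also give a lengthening rule that removes the logarithm without any knowledge of the noise level.

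## 1. Introduction

The BFGS method builds its model from differences of gradients, and these differences can be swamped by errors when the step is short. Xie, Byrd and Nocedal [18] proposed measuring them over a longer interval. Shi, Xie, Byrd and Nocedal [16] made this idea practical through a *noise control condition*, which decides from the observed data when to lengthen. They argue that the standard method can break down before it reaches the region dominated by noise, and that this stands in the way of a convergence guarantee.

This raises a quantitative question. How far from the solution can the noise control condition first fail? Until it does, the standard method, the lengthened method and the method that skips unreliable updates all take the same steps. The answer therefore limits how much accuracy lengthening can add.

We consider the problem
$$\min_{x\in\mathbb R^d}\phi(x),$$
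where $\phi$ is $m$-strongly convex and has an $M$-Lipschitz gradient. We observe only functions $f$ and $g$ satisfying
$$|f(x)-\phi(x)|\le\epsilon_f,\qquad \|g(x)-\nabla\phi(x)\|\le\epsilon_g\qquad\forall x. \tag{1.1}$$
The two bounds are combined into the noise level
$$\epsilon=\epsilon_g+\sqrt{M\epsilon_f}.$$

The difficulty is that a single search direction nearly orthogonal to the gradient can stop the standard method. The analyses of Powell [14] and of Byrd and Nocedal [2] control the angle only on average, as do the recent complexity bounds in [3, 8, 15]. For an individual matrix, the potential function of [2] gives a condition number bound that is exponential in the iteration count. Ge and Powell [5] prove that the matrices converge, but they assume exact data, unit steps and a Lipschitz continuous Hessian. Xie [17] obtains inequalities for the principal minors of the matrices and uses them to control averages on nonsmooth problems. We know of no earlier polynomial bound on every BFGS matrix under our hypotheses.

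The literature on errors proceeds by changing the method. The lengthening rule of [18] requires $\epsilon_g$ and $m$, and that of [16] requires $\epsilon_g$. Both give a gradient of size $O(\epsilon)$, although the explicit constants in their proofs are exponential in $d$. Irwin and Haber [7] and Berglund et al. [1] relax the secant equation. Hamaguchi et al. [6] use regularization to cope with inexact function values.

This work makes three contributions.

i) We prove that the $k$th BFGS matrix has condition number $O(k^2)$. We deduce that the standard method converges linearly until $\|\nabla\phi\|=O(\epsilon\log(1/\epsilon))$, with constants that are polynomial in $M/m$ and independent of $d$ (Theorems 3.7 and 3.9).

ii) We show that both orders are attained (Proposition 4.1 and Theorem 4.2). In its worst-case dependence on $\epsilon$, lengthening thus gains exactly a factor $\log(1/\epsilon)$ over both the standard method and update skipping.

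iii) We show that this gain does not require the noise control condition. It suffices that the differencing interval satisfy the Wolfe condition and be no shorter than the unit quasi-Newton step. The resulting method uses none of $\epsilon_f,\epsilon_g,m,M$ and attains accuracy $O(\sqrt{M/m}\,\epsilon)$ in every dimension (Theorem 5.1).

Section 2 describes the methods, and section 3 analyzes the standard one. Section 4 constructs the worst-case example. Section 5 presents the new lengthening rule, and section 6 contains final remarks.

## 2. The Algorithms

Write $g_k=g(x_k)$. All methods in this paper have the form
$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-H_kg_k .$$
They form a curvature pair
$$s_k=\beta_kp_k,\qquad y_k=g(x_k+s_k)-g_k, \tag{2.1}$$
and update
$$H_{k+1}=P_kH_kP_k^T+\frac{s_ks_k^T}{s_k^Ty_k},\qquad P_k=I-\frac{s_ky_k^T}{s_k^Ty_k}. \tag{2.2}$$
In terms of $B_k=H_k^{-1}$, we have the familiar identities [11, chapter 6]
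$$B_{k+1}=B_k-\frac{g_kg_k^T}{g_k^TH_kg_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{s_k^Ty_k}{s_k^TB_ks_k}. \tag{2.3}$$
Given $0<c_1<c_2<1$ and $c_3>0$, the Armijo, Wolfe and noise control conditions are, respectively,
$$f(x_k+\alpha p_k)\le f(x_k)+c_1\alpha g_k^Tp_k, \tag{2.4}$$
$$g(x_k+\alpha p_k)^Tp_k\ge c_2g_k^Tp_k, \tag{2.5}$$
$$s_k^Ty_k\ge2(1+c_3)\epsilon_g\|s_k\|. \tag{2.6}$$

The *standard method* searches for $\alpha_k>0$ satisfying (2.4)–(2.5) and sets $\beta_k=\alpha_k$. If the search fails, it stops or continues in some way that does not increase $f$. The *skipping method* of [16] differs only in that it omits the update when (2.6) fails with $c_3=0$. The *lengthened method* [16, Algorithm 2.1] keeps $\beta_k=\alpha_k$ when (2.6) holds, and otherwise increases $\beta_k$ until it does.

The usual bisection line search starts at $\alpha=1$. A trial that violates (2.4) becomes the right end of a bracket. A trial that satisfies (2.4) but violates (2.5) becomes the left end, which is initially $0$. The search doubles $\alpha$ until there is a right end, and then bisects.

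## 3. Convergence Analysis

We make the same assumptions as [16], and they remain in force throughout the paper.

**Assumption 3.1.** The function $\phi$ is $m$-strongly convex and $\nabla\phi$ is $M$-Lipschitz continuous.

**Assumption 3.2.** The observations satisfy (1.1).

*Notation.* Norms are Euclidean or spectral. Let $\kappa=M/m$, let $\phi^*$ be the optimal value, and let $\Delta_k=\phi(x_k)-\phi^*$. Choose $\chi\ge1$ such that $\chi^{-1}I\preceq MH_0\preceq\chi I$. Let $\theta_k$ be the angle between $p_k$ and $-g_k$, and define
$$\sigma_k=\|g_k\|\cos\theta_k,\qquad \delta_k=-g_k^Ts_k=\sigma_k\|s_k\|,\qquad \tilde y_k=\nabla\phi(x_k+s_k)-\nabla\phi(x_k).$$
Thus $\sigma_k$ is the observed rate of descent along $p_k$, and $\|y_k-\tilde y_k\|\le2\epsilon_g$. We set
$$\Lambda=\max\left\{\frac8{c_2-c_1},\ \frac{4+2c_3}{1-c_2},\ \sqrt{\frac8{c_1(1-c_2)}}\right\},$$
and, when $\epsilon>0$,
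$$L=\log\left(3+M\Delta_0/\epsilon^2\right).$$
The letter $C$ denotes constants that depend only on $c_1,c_2,c_3$.

We use the standard inequalities [10, section 2.1]
$$\|\tilde y_k\|^2\le Ms_k^T\tilde y_k,\qquad 2m\Delta_k\le\|\nabla\phi(x_k)\|^2\le2M\Delta_k, \tag{3.1}$$
$$\phi(x_k+s_k)-\phi(x_k)-\nabla\phi(x_k)^Ts_k\ge\max\left\{\tfrac m2\|s_k\|^2,\ \tfrac1{2M}\|\tilde y_k\|^2\right\}. \tag{3.2}$$
Since $\Lambda\ge8$, it follows from (3.1) that
$$\|g_k\|\ge\Lambda\epsilon\quad\Longrightarrow\quad \epsilon^2/M\le\Delta_k\le2\|g_k\|^2/m. \tag{3.3}$$
We also use [16, Lemma 3.3] with $c=4$, which is classical when $\epsilon_g=0$. It states that if $s_k\ne0$ and $s_k^Ty_k\ge4\epsilon_g\|s_k\|$, then
$$\frac{s_k^Ty_k}{\|s_k\|^2}\ge\frac{2m}3,\qquad \frac{\|y_k\|^2}{s_k^Ty_k}\le2M. \tag{3.4}$$

### 3.1. Reliable iterations

We call iteration $k$ *reliable* if
$$g_k\ne0,\qquad \sigma_k\ge\Lambda\epsilon,\qquad g_k^TH_kg_k\ge\Lambda\epsilon_f .$$
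Our first task is to show that the errors are harmless at such an iteration. Related estimates appear in [18, section 3.1]. By the *length* of a trial step $\alpha$ we mean $\alpha\|p_k\|$.

**Lemma 3.3.** *Suppose that $g_k\ne0$ and $\sigma_k\ge\Lambda\epsilon$, and define*
$$w_-=\frac{8\epsilon_f}{(c_2-c_1)\sigma_k},\qquad w_+=\frac{(c_2-c_1)\sigma_k}{2M}.$$
*Then $2w_-\le w_+$. If the step of length $l\ge0$ satisfies (2.4) and violates (2.5), as it does for $l=0$, then the step of length $l+w$ satisfies (2.4) for all $w\in[w_-,w_+]$. At a reliable iteration, the bisection search finds a step satisfying (2.4)–(2.5) in finitely many trials.*

*Proof.* The first claim holds because $(c_2-c_1)^2\sigma_k^2\ge64M\epsilon_f$. With $u=p_k/\|p_k\|$, the failure of (2.5) gives
$$f(x_k+(l+w)u)-f(x_k+lu)\le-c_2\sigma_kw+\epsilon_gw+\tfrac M2w^2+2\epsilon_f .$$
Each of the last three terms is at most $(c_2-c_1)\sigma_kw/4$. The right side is therefore at most $-c_1\sigma_kw$, which proves the second claim.

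The doubling phase of the search ends because $f$ is bounded below. The first finite bracket, measured in length, has width at least $\|p_k\|=g_k^TH_kg_k/\sigma_k\ge w_-$. By the second claim, no bracket has width in $[w_-,w_+]$. Halving cannot jump over this interval, so all widths exceed $w_+>0$ and the search is finite. ∎

Accordingly, we assume that the standard method returns a step satisfying (2.4)–(2.5) at every reliable iteration. Any such step is allowed. A hypothesis of the same kind is made in [16, Theorem 3.5].

**Lemma 3.4.** *Suppose that $g_k\ne0$, $\sigma_k\ge\Lambda\epsilon$, and (2.5) holds with $\alpha=\beta_k$. Then $s_k^Ty_k\ge4\epsilon_g\|s_k\|$, conditions (2.6) and (3.4) hold, and*
$$\|s_k\|\ge\frac{(1-c_2)\sigma_k}{2M}\ge w_- .$$

*Proof.* By (2.5),
$$s_k^Ty_k\ge(1-c_2)\sigma_k\|s_k\|\ge(4+2c_3)\epsilon_g\|s_k\|,$$
which gives (2.6) and (3.4). By (3.4) and the Cauchy–Schwarz inequality, $s_k^Ty_k\le2M\|s_k\|^2$, and the bound on $\|s_k\|$ follows. The comparison with $w_-$ holds because $(1-c_2)(c_2-c_1)\Lambda^2\ge32$. ∎

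**Lemma 3.5.** *At a reliable iteration of the standard method,*
$$\Delta_k-\Delta_{k+1}\ge\frac{c_1}2\delta_k,\qquad \frac{s_k^Ty_k\,\|s_k\|^2}{\delta_k^2}\le\frac{32\kappa^{3/2}}M. \tag{3.5}$$

*Proof.* Lemma 3.4 gives $\delta_k\ge(1-c_2)\sigma_k^2/(2M)\ge4\epsilon_f/c_1$. Hence (2.4) implies
$$\Delta_k-\Delta_{k+1}\ge c_1\delta_k-2\epsilon_f\ge c_1\delta_k/2.$$
Since $\phi$ decreases, the left side of (3.2) is at most $\delta_k+\epsilon_g\|s_k\|\le2\delta_k$. Thus
$$\|s_k\|^2\le4\delta_k/m,\qquad \|\tilde y_k\|^2\le4M\delta_k.$$
Moreover, $s_k^Ty_k-s_k^T\tilde y_k\le2\epsilon_g\|s_k\|\le s_k^Ty_k/2$. Therefore $s_k^Ty_k\le2s_k^T\tilde y_k\le8\sqrt\kappa\,\delta_k$. Multiplying by the bound on $\|s_k\|^2$ completes the proof. ∎

### 3.2. A bound on every BFGS matrix

The matrix $P_k$ in (2.2) is an oblique projection, so one update can multiply $\|H_k\|$ by a factor of order $\kappa$. We show that these factors do not compound. To this end we remove the search direction from $H_k$ and define
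$$K_k=H_k-\frac{H_kg_kg_k^TH_k}{g_k^TH_kg_k}.$$
Then $0\preceq K_k\preceq H_k$ and $K_kg_k=0$.

This reduced matrix comes from the theory of exact line searches; see Powell [13]. In that setting, the next lemma follows from the additive bound on the DFP matrices [12] and Dixon's equivalence theorem [4]. We need the fact that it holds for arbitrary steplengths and arbitrary vectors $g_k$.

**Lemma 3.6.** *Suppose that $g_k,g_{k+1}\ne0$, that $s_k$ is a positive multiple of $p_k$, and that $y_k=g_{k+1}-g_k$ satisfies $s_k^Ty_k>0$. Then*
$$K_{k+1}\preceq K_k+\frac{s_k^Ty_k}{\delta_k^2}\,s_ks_k^T .$$

*Proof.* Since $P_ks_k=0$ and $H_k-K_k$ is a multiple of $s_ks_k^T$,
$$H_{k+1}=P_kK_kP_k^T+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{3.6}$$
Given $v\in\mathbb R^d$, let $t=s_k^Tv/s_k^Tg_k$ and $z=v-tg_{k+1}$. Then $s_k^Tz=-t\,s_k^Ty_k$, and hence $P_k^Tz=z+ty_k=v-tg_k$. Using $K_{k+1}g_{k+1}=0$, then (3.6), and then $K_kg_k=0$, we obtain
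$$v^TK_{k+1}v=z^TK_{k+1}z\le z^TH_{k+1}z=v^TK_kv+t^2s_k^Ty_k. \qquad∎$$

**Theorem 3.7.** *If iterations $0,\dots,k-1$ of the standard method are reliable, then*
$$\|B_k\|\le2M(\chi+k),\qquad \|H_k\|\le\frac{96\kappa^{5/2}(\chi+k)}M .$$
*Consequently $H_k$ has condition number at most $192\kappa^{5/2}(\chi+k)^2$, and if $g_k\ne0$, then*
$$\cos\theta_k\ge\frac1{14\kappa^{5/4}(\chi+k)}. \tag{3.7}$$
*When $\epsilon=0$, these bounds hold at every iteration.*

*Proof.* By (2.3) and (3.4), $\|B_k\|\le\chi M+2Mk$. The bound on $H_0$ is immediate, so let $k\ge1$. Lemmas 3.5 and 3.6 give
$$\|K_{k-1}\|\le\frac{\chi+32\kappa^{3/2}(k-1)}M.$$
A nontrivial projection has the same norm as its complement. Hence, by (3.4),
$$\|P_{k-1}\|^2\le\frac{\|s_{k-1}\|^2\|y_{k-1}\|^2}{(s_{k-1}^Ty_{k-1})^2}\le3\kappa .$$
Now (3.6) gives $\|H_k\|\le3\kappa\|K_{k-1}\|+3\kappa/(2M)$, which implies the stated bound.

Inequality (3.7) follows by multiplying $\|g_k\|^2\le\|B_k\|\,g_k^TH_kg_k$ and $\|p_k\|^2\le\|H_k\|\,g_k^TH_kg_k$. When $\epsilon=0$, every iteration with $g_k\ne0$ is reliable. ∎

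### 3.3. Attainable accuracy

It remains to bound the number of reliable iterations. We use the trace and determinant argument of Powell [14], in a form that does not involve $d$. The hypothesis is weaker than (3.4) because we will need this in section 5.

**Lemma 3.8.** *Let $a_j=\|g_j\|^2/g_j^TH_jg_j$. Suppose that for all $j<k$ the pairs (2.1) satisfy $\beta_j>0$, $s_j^Ty_j>0$ and*
$$\frac{\|y_j\|^2}{s_j^Ty_j}\le2M+\frac{a_j}2. \tag{3.8}$$
*Then*
$$\sum_{j<k}\frac{\delta_j^2}{\|g_j\|^2\,s_j^Ty_j}\ge\frac k{36\chi^3M}. \tag{3.9}$$

*Proof.* Let $Y=\sum_{j<k}y_jy_j^T/s_j^Ty_j$. By (2.3),
$$B_k+\sum_{j<k}\frac{g_jg_j^T}{g_j^TH_jg_j}=B_0+Y .$$
Take the trace over the span of $g_0,\dots,g_{k-1}$, which has dimension at most $k$. This gives
$$\sum a_j\le k\chi M+\operatorname{tr}Y\le3k\chi M+\tfrac12\sum a_j.$$
Thus $\sum a_j\le6k\chi M$ and $\operatorname{tr}Y\le5k\chi M$.

We have $B_k\preceq B_0+Y$, and $Y$ has rank at most $k$. The arithmetic–geometric mean inequality therefore yields $\prod a_j\le(6\chi M)^k$ and
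$$\prod_{j<k}\frac{s_j^Ty_j}{s_j^TB_js_j}\le\det\left(I+H_0^{1/2}YH_0^{1/2}\right)\le(1+5\chi^2)^k\le(6\chi^2)^k .$$
Since $(g_j^TH_jg_j)(s_j^TB_js_j)=\delta_j^2$, the terms in (3.9) have product at least $(36\chi^3M)^{-k}$. One more use of the same inequality gives (3.9). ∎

**Theorem 3.9.** *Let $\epsilon>0$. The standard method has a first iteration $N$ that is not reliable, and $N\le C\chi^3\kappa L$. The noise control condition (2.6) holds for all $k<N$, and*
$$\Delta_k\le e^{-\nu k}\Delta_0\quad(k\le N),\qquad\text{where }\ \nu=\frac{c_1(1-c_2)}{144\chi^3\kappa}.$$
*Moreover,*
$$\|\nabla\phi(x_N)\|\le C\chi^3\kappa^{9/4}\,\epsilon\,\log\left(3+\frac{M\Delta_0}{\epsilon^2}\right), \tag{3.10}$$
*and every later iterate satisfies $\Delta_k\le\|\nabla\phi(x_N)\|^2/(2m)+2\epsilon_f$.*

*Proof.* Suppose that iterations $0,\dots,k-1$ are reliable. They satisfy (2.6) and (3.8) by Lemma 3.4. Condition (2.5) gives $s_j^Ty_j\ge(1-c_2)\delta_j$. Together with (3.5) and (3.3), this yields
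$$\frac{\Delta_j-\Delta_{j+1}}{\Delta_j}\ge\frac{c_1(1-c_2)m}4\cdot\frac{\delta_j^2}{\|g_j\|^2\,s_j^Ty_j}.$$
By (3.9), the left sides sum to at least $\nu k$, so $\Delta_k\le e^{-\nu k}\Delta_0$. If iteration $k$ is also reliable, then $\Delta_k\ge\epsilon^2/M$ by (3.3), and hence $k\le L/\nu$. Therefore $N$ exists and $N\le1+L/\nu$.

Theorem 3.7 applies with $k=N$. If $g_N\ne0$, there are two ways in which iteration $N$ can fail to be reliable.

**Case 1:** $\sigma_N<\Lambda\epsilon$. Then (3.7) gives $\|g_N\|\le14\Lambda\kappa^{5/4}(\chi+N)\epsilon$.

**Case 2:** $g_N^TH_Ng_N<\Lambda\epsilon_f$. Then $\|g_N\|^2\le\Lambda\epsilon_f\|B_N\|\le2\Lambda(\chi+N)\epsilon^2$.

In every case $\|\nabla\phi(x_N)\|\le15\Lambda\kappa^{5/4}(\chi+N)\epsilon$, which implies (3.10). Since $f(x_k)$ never increases, $\Delta_k\le\Delta_N+2\epsilon_f$ for $k\ge N$. The last claim now follows from (3.1). ∎

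The skipping and lengthened methods coincide with the standard method up to $x_N$, so Theorem 3.9 holds for them too. In particular, neither safeguard is invoked before the accuracy (3.10) has been reached.

## 4. A Worst-Case Example

We now show that the logarithm in (3.10) is necessary. We construct a run that converges quickly with unit steps while one eigenvalue of $B_k$ and one eigenvalue of $H_k$ grow linearly. The last step exposes both of them. We first prescribe the gradients and then fit a function to them with disjoint bump functions. This way of realizing a run is also used by Liu, Li and Wen [9], for a different purpose.

**Proposition 4.1.** *For every $\zeta>0$ there is $C_0\ge1$ with the following property. For every $N=6n+1$ with $n\ge1$, there are nonzero vectors $g_0,\dots,g_N\in\mathbb R^3$ such that the recursion (2.2), with*
$$H_0=I,\qquad s_k=-H_kg_k,\qquad y_k=g_{k+1}-g_k,$$
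*satisfies $\cos\theta_N\le C_0/N$ and, for all $k<N$,*
$$s_k^Ty_k>0,\qquad \|s_k+g_k\|\le\zeta\|g_k\|,\qquad C_0^{-1}\|g_k\|\le\|g_{k+1}\|\le\zeta\|g_k\|. \tag{4.1}$$

*Proof.* The matrices are unchanged if all $g_k$ are multiplied by the same nonzero scalar. The recursion is also invariant under the change of variables $\hat s=Ws$, $\hat g=W^{-T}g$, $\hat B=W^{-T}BW^{-1}$. Let $\eta\in(0,1/10]$ be a number to be chosen at the end.

*Step 1: a cycle of three updates in the plane.* Let $r=\pm\eta$ and let $t$ be small. Start from $\hat B_0=I$ and prescribe
$$\hat g_0=(1,0),\qquad \hat g_1=r(1,t),\qquad \hat g_2=r^2(1,0).$$
Then $\hat s_0=-(1,0)$ and $\hat s_0^T\hat y_0=1-r$. From (2.3),
$$\hat B_1=\begin{pmatrix}1-r&-rt\\-rt&1+\frac{r^2t^2}{1-r}\end{pmatrix},\qquad \hat s_1=-\frac r{1-r}\left(1+\frac{rt^2}{1-r},\ t\right).$$
Since $\hat y_1=-r(1-r,t)$, we have
$$-\hat g_1^T\hat s_1=\frac{r^2(1-r+t^2)}{(1-r)^2},\qquad \hat s_1^T\hat y_1=\frac{r^2\,(1-r+(1+r)t^2)}{1-r}>0.$$
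Therefore
$$\hat B_2=\hat B_1-\frac{(1-r)^2}{1-r+t^2}\begin{pmatrix}1&t\\t&t^2\end{pmatrix}+\frac{1-r}{1-r+(1+r)t^2}\begin{pmatrix}(1-r)^2&(1-r)t\\(1-r)t&t^2\end{pmatrix}.$$
Write $z^T\hat B_2z=\mu z_1^2+\lambda(z_2+hz_1)^2$. The functions $\mu$ and $\lambda$ are even in $t$, and $h$ is odd. For fixed $r$, as $t\to0$,
$$\lambda=1+\frac{r}{1-r}t^2+O(t^4),\qquad h=-rt+O(t^3),\qquad \mu=(1-r)^2+O(t^2).$$
Hence there is $\tau\in(0,\eta]$ such that, for $r=\pm\eta$ and $0<|t|\le\tau$,
$$\frac{\lambda-1}{rt^2}\ge\frac12,\qquad |h|\le|t|,\qquad \eta\le\left|1-\frac1\mu\right|\le3\eta. \tag{4.2}$$

The third step is $\hat s_2=-(r^2/\mu)(1,-h)$. Prescribe $\hat g_3=(1-1/\mu)\hat g_2$. Then $\hat y_2=-(r^2/\mu)(1,0)$ and $\hat s_2^T\hat y_2=r^4/\mu^2>0$. The update subtracts $\mu$ from the first diagonal entry and adds $1$ to it, so that
$$z^T\hat B_3z=z_1^2+\lambda(z_2+hz_1)^2. \tag{4.3}$$

*Step 2: repeating the cycle.* Let $e_1$ be the first coordinate vector of $\mathbb R^3$. At the start of each cycle we maintain
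$$g=Ge_1,\qquad z^TBz=z_1^2+b_2(z_2+\ell_2z_1)^2+b_3(z_3+\ell_3z_1)^2,\qquad |\ell_2|,|\ell_3|\le\tau, \tag{4.4}$$
with $G\ne0$ and $b_2,b_3>0$. Initially $G=b_2=b_3=1$ and $\ell_2=\ell_3=0$.

In matrix form, $B=T^TDT$, where $D=\operatorname{diag}(1,b_2,b_3)$ and $T=I+(0,\ell_2,\ell_3)^Te_1^T$. The change of variables $W=D^{1/2}T$ turns $B$ into $I$ and leaves $g$ unchanged. We may therefore run the cycle of Step 1, scaled by $G$, in coordinates $1$ and $i$ for either $i\in\{2,3\}$. By (4.3), this restores the form (4.4) with
$$b_i\leftarrow\lambda b_i,\qquad \ell_i\leftarrow\ell_i+h/\sqrt{b_i},$$
where the right sides use the old value of $b_i$. We take
$$|t|=\tau\min\{b_i^{1/2},b_i^{-1/2}\}$$
and choose the sign of $t$ so that $h\ell_i\le0$. Since $|h|/\sqrt{b_i}\le\tau$, the bound $|\ell_i|\le\tau$ is preserved.

First run $n$ cycles with $i=2$ and $r=\eta$. Here $b_2\ge1$, and by (4.2) each cycle increases $b_2$ by at least $\eta\tau^2/2$. Then run $n$ cycles with $i=3$ and $r=-\eta$. Here $b_3\le1$ and $0<\lambda\le1-\eta\tau^2b_3/2$, so each cycle increases $1/b_3$ by at least $\eta\tau^2/2$. After these $6n$ steps,
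$$\min\{b_2,\ 1/b_3\}\ge1+n\eta\tau^2/2. \tag{4.5}$$

*Step 3: the last update.* Use the variables given by $W=T$, and divide all vectors by $G$. The current matrix is then $D$, the gradient is $e_1$, and the step is $-e_1$. Prescribe the new gradient
$$v=\eta\left(0,\ 1,\ \sqrt{b_3/b_2}\right).$$
The pair has $s^Ty=1$ and $s^Tv=0$. By (2.2), the new inverse matrix $H_+$ maps $v$ to $D^{-1}v$ plus a multiple of $e_1$. Thus
$$v^TH_+v=\frac{2\eta^2}{b_2},\qquad \|H_+v\|\ge\frac\eta{\sqrt{b_2b_3}},\qquad \|v\|\ge\eta .$$
Returning to the original variables multiplies the cosine by at most $\|T\|\|T^{-1}\|\le2$. Hence $\cos\theta_N\le4\sqrt{b_3/b_2}$, which is $O(1/N)$ by (4.5).

*Step 4: verification of (4.1).* In the variables $T^{-T}g$ and $Ts$, restricted to coordinates $1$ and $i$, the three gradients of a cycle are
$$G(1,0),\qquad Gr\left(1,t\sqrt{b_i}\right),\qquad Gr^2(1,0),$$
and the three steps are
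$$-G(1,0),\qquad -\frac{Gr}{1-r}\left(1+\frac{rt^2}{1-r},\frac t{\sqrt{b_i}}\right),\qquad -\frac{Gr^2}\mu\left(1,-\frac h{\sqrt{b_i}}\right).$$
Each second entry in parentheses is at most $\eta$ in absolute value, and $\|T^{\pm1}-I\|\le2\eta$. By (4.2), there are scalars $G_k$ such that
$$g_k=G_k(e_1+O(\eta)),\qquad s_k=-G_k(e_1+O(\eta))\qquad(k<N),$$
with absolute implied constants. Successive ratios $|G_{k+1}/G_k|$ lie in $[\eta,3\eta]$, and $\|g_N\|/|G_{N-1}|$ lies in $[\eta/2,2\eta]$. Choosing $\eta$ small, and then $C_0$ large, completes the proof. ∎

**Theorem 4.2.** *Let $0<m<1<M$ and $c_1<1/2$. There are constants $c,\epsilon_0>0$, depending only on $m,M,c_1,c_2,c_3$, with the following property. For all $\epsilon_f,\epsilon_g\ge0$ with $0<\epsilon\le\epsilon_0$, there exist a function $\phi\in C^\infty(\mathbb R^3)$ and observations $f,g$ satisfying Assumptions 3.1 and 3.2, a point $x_0$ with $\Delta_0\le1$, and an index $N$, such that the run from $x_0$ with $H_0=I$ and unit steps has these properties:*

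1. *for all $k<N$, the unit step satisfies (2.4), (2.5) and (2.6);*
2. *the observations are exact at every point other than $x_N$;*
3. *$f(x_N+\alpha p_N)>f(x_N)$ for all $\alpha\ne0$;*
4. *$\|\nabla\phi(x_N)\|\ge c\,\epsilon\log(1/\epsilon)$.*

*Thus the standard and skipping methods, with the bisection search, reach $x_N$ and cannot leave it.*

*Proof.* Fix a small $\zeta\le1/20$, depending only on $m,M,c_1,c_2$, and let $C_0$ be given by Proposition 4.1. Let $N$ be the largest integer of the form $6n+1$ with $(2C_0)^N\epsilon\le1$. For small $\epsilon$, this index is bounded below by a positive multiple of $\log(1/\epsilon)$. Scale the vectors of the proposition so that
$$\|g_N\|=\frac{N\epsilon}{2C_0\sqrt\kappa}.$$
Then $\sigma_N\le\epsilon/(2\sqrt\kappa)$ and $\|g_0\|\le C_0^N\|g_N\|\le1$.

*The iterates.* If $\epsilon_g\ge\epsilon/2$, let $x_N$ be the projection of $g_N$ onto the orthogonal complement of $p_N$. Otherwise let $x_N=g_N$. In both cases $\|x_N\|\le\|g_N\|$ and $\|x_N-g_N\|\le\epsilon_g$. Define $x_k=x_{k+1}-s_k$ for $k<N$. By (4.1) and backward induction, $\|x_k\|\le2\|g_k\|$ and
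$$\|x_k-g_k\|\le\|x_{k+1}\|+\|s_k+g_k\|\le3\zeta\|g_k\|\qquad(k<N). \tag{4.6}$$

*The function.* Let $\omega$ be a smooth function that is supported in the unit ball and equals $1$ near the origin. Set
$$\phi(x)=\tfrac12\|x\|^2+\sum_{k<N}\omega\!\left(\frac{4(x-x_k)}{\|g_k\|}\right)(g_k-x_k)^T(x-x_k).$$
By (4.6), the $k$th term is supported in the shell $0.6\|g_k\|\le\|x\|\le1.4\|g_k\|$. By (4.1), these shells are disjoint and contain neither $x_N$ nor the origin. Each term has a Hessian of norm $O(\zeta)$, with a constant that depends only on $\omega$. Hence $mI\preceq\nabla^2\phi\preceq MI$ when $\zeta$ is small. Furthermore,
$$\nabla\phi(x_k)=g_k\ \ (k<N),\qquad \nabla\phi(x_N)=x_N,\qquad \phi(x_k)=\tfrac12\|x_k\|^2\ \ (k\le N).$$
The minimizer is the origin, so $\Delta_0=\frac12\|x_0\|^2\le1$.

*The errors.* Let the observations be exact away from $x_N$, and set $g(x_N)=g_N$.

If $\epsilon_g\ge\epsilon/2$, set $f(x_N)=\phi(x_N)$. In this case $\nabla\phi(x_N)^Tp_N=0$, and strict convexity gives claim 3.

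Otherwise $\epsilon_f\ge\epsilon^2/(4M)\ge\sigma_N^2/m$, and we set $f(x_N)=\phi(x_N)-\sigma_N^2/m$. By strong convexity, $\phi(x_N+\alpha p_N)\ge\phi(x_N)-\sigma_N^2/(2m)$ for all $\alpha$. This again gives claim 3.

*The remaining claims.* For $k<N$, relations (4.1) and (4.6) give
$$f(x_{k+1})-f(x_k)\le-\left(\tfrac12-O(\zeta)\right)\|g_k\|^2,$$
$$g_k^Ts_k=-(1+O(\zeta))\|g_k\|^2,\qquad g_{k+1}^Ts_k=O(\zeta)\|g_k\|^2 .$$
For small $\zeta$, the unit step therefore satisfies (2.4) and (2.5), and $s_k^Ty_k/\|s_k\|\ge\|g_k\|/2\ge\|g_N\|$. Since $\|g_N\|/\epsilon\to\infty$ as $\epsilon\to0$, condition (2.6) holds when $\epsilon_0$ is small. Finally, $\|\nabla\phi(x_N)\|\ge\|g_N\|-\epsilon$, which proves claim 4. ∎

*Remark 1.* The same construction with $x_N=g_N$ and exact observations gives a run in which $H_N$ has condition number at least $1/\cos^2\theta_N\ge N^2/C_0^2$. The powers of $k$ in Theorem 3.7 are therefore sharp for every $\kappa>1$. This does not conflict with [5], because $\phi$ depends on $N$ and we impose no uniform bound on its third derivatives.

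## 5. Lengthening Without the Noise Level

The lengthened method of [16] avoids the logarithm, but it must be given $\epsilon_g$. The experiments in that paper show that it can stagnate when $\epsilon_g$ is severely underestimated. We now show that no estimate is needed.

The motivation comes from (2.3). Each update removes $\|g_k\|^2/g_k^TH_kg_k$ from the trace of $B_k$. If $\beta_k$ satisfies the Wolfe condition, the amount it adds is
$$\frac{\|y_k\|^2}{s_k^Ty_k}\le\frac{\|y_k\|^2}{(1-c_2)\,\beta_k\,g_k^TH_kg_k}. \tag{5.1}$$
Suppose that $\beta_k\ge1$ and that $g_k$ is large compared with the noise. Then even a vector $y_k$ consisting entirely of noise adds less than the update removes. This suggests that we should backtrack on the step but never on the differencing interval.

**Algorithm 1** (BFGS with unit lengthening).

*Input:* $f$, $g$, $x_0$, $H_0\succ0$, and constants $0<c_1<c_2<1$.

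For $k=0,1,2,\dots$

1. If $g_k=0$, stop. Otherwise set $p_k=-H_kg_k$.
2. Let $\beta_k$ be the first of $1,2,4,\dots$ that satisfies (2.5). Form the pair (2.1).
3. Try $\alpha=\beta_k,\beta_k/2,\beta_k/4,\dots$, and let $\alpha_k$ be the first value that satisfies (2.4). If a trial with $\alpha\le\beta_k\delta_k/((k+1)s_k^Ty_k)$ fails, end the search and set $\alpha_k=0$.
4. Set $x_{k+1}=x_k+\alpha_kp_k$ and update $H_k$ by (2.2).

Step 2 terminates because $g(x_k+\beta p_k)^Tp_k\to\infty$ as $\beta\to\infty$, and it ensures $s_k^Ty_k>0$. Step 3 is finite by construction. Whenever the unit step satisfies (2.4)–(2.5), the iteration is the standard one and has the same cost.

In the next theorem, $c_3$ enters only through $\Lambda$ and may be set to $1$.

**Theorem 5.1.** *Let $\epsilon>0$. Algorithm 1 generates an iterate $x_N$, with $N\le C\chi^3\kappa^2L$, such that*
$$\|\nabla\phi(x_N)\|\le15\Lambda\chi^{3/2}\sqrt\kappa\;\epsilon .$$
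*Every later iterate satisfies $\Delta_k\le\|\nabla\phi(x_N)\|^2/(2m)+2\epsilon_f$.*

*Proof.* Let $\gamma=1/(216\chi^3\kappa)$ and $R=\Lambda/\sqrt\gamma$. Then
$$R^2\ge\frac{3456\,\chi^3\kappa}{(1-c_2)^2}. \tag{5.2}$$
Suppose that $\|g_j\|\ge R\epsilon$ for all $j\le k$. We will bound $k$. Each pair with $j<k$ falls into one of two cases.

**Case 1:** $s_j^Ty_j\ge4\epsilon_g\|s_j\|$. Then (3.4) holds. It implies (3.8), as well as
$$\frac{\delta_j^2}{\|g_j\|^2s_j^Ty_j}\le\frac3{2m}\cos^2\theta_j .$$

**Case 2:** $s_j^Ty_j<4\epsilon_g\|s_j\|$. Then $m\|s_j\|^2\le s_j^T\tilde y_j\le6\epsilon_g\|s_j\|$, so $\|s_j\|\le6\epsilon_g/m$. By (3.1), $\|\tilde y_j\|^2\le36\kappa\epsilon_g^2$, and thus $\|y_j\|\le8\sqrt\kappa\,\epsilon_g$. From (5.1), (5.2) and $\beta_j\ge1$,
$$\frac{\|y_j\|^2}{s_j^Ty_j}\le\frac{64\kappa}{(1-c_2)R^2}\,a_j\le\frac{a_j}2,$$
so (3.8) holds again. In addition, $(1-c_2)\delta_j\le s_j^Ty_j\le24\epsilon_g^2/m$, which gives
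$$\frac{\delta_j^2}{\|g_j\|^2s_j^Ty_j}\le\frac{24}{m(1-c_2)^2R^2}\le\frac1{72\chi^3M}.$$

Lemma 3.8 therefore applies. The pairs in Case 2 account for at most half of the right side of (3.9), and consequently
$$\sum_{j<k}\cos^2\theta_j\ge2\gamma k .$$
Let $j_0=3\kappa/(c_2-c_1)$, and let $J$ be the set of $j<k$ with $\cos^2\theta_j\ge\gamma$ and $j+1\ge j_0$. Then
$$\sum_{j\in J}\cos^2\theta_j\ge\gamma k-j_0. \tag{5.3}$$

Fix $j\in J$. We have $\sigma_j\ge\Lambda\epsilon$, so Lemmas 3.3 and 3.4 apply. The first trial length in step 3 is $\|s_j\|\ge w_-$. Since $2w_-\le w_+$, induction with Lemma 3.3 shows that every rejected length exceeds $w_+$. By (3.4), the length at which the search may be abandoned is
$$\frac{\sigma_j\|s_j\|^2}{(j+1)s_j^Ty_j}\le\frac{3\sigma_j}{2mj_0}=w_+ .$$
Hence the search succeeds, with a length of at least $\min\{\|s_j\|,w_+/2\}\ge2\sigma_j/(\Lambda M)$. By (2.4), it decreases $f$ by at least $2c_1\sigma_j^2/(\Lambda M)$.

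Let $F_j=f(x_j)-\phi^*+\epsilon_f$. This sequence is nonincreasing, and $\Delta_j\le F_j\le\Delta_j+2\epsilon_f$. By (3.3),
$$\epsilon^2/M\le F_j\le3\|g_j\|^2/m\qquad(j\le k).$$
It follows that
$$F_{j+1}\le\left(1-\frac{2c_1}{3\Lambda\kappa}\cos^2\theta_j\right)F_j\qquad(j\in J).$$
Since $\log(F_0/F_k)\le L$, inequality (5.3) gives $\gamma k\le j_0+3\Lambda\kappa L/(2c_1)$.

Thus $\|g_N\|<R\epsilon$ for some $N\le C\chi^3\kappa^2L$. At that iterate,
$$\|\nabla\phi(x_N)\|\le(R+1)\epsilon\le15\Lambda\chi^{3/2}\sqrt\kappa\,\epsilon.$$
The last claim follows from the monotonicity of $f(x_k)$, as in Theorem 3.9. ∎

## 6. Final Remarks

For strongly convex functions with bounded errors, the worst-case accuracy of the standard BFGS method is of order $\epsilon\log(1/\epsilon)$ in three or more variables. The concern raised in [16] is justified, since the method can stop at a gradient that is an arbitrarily large multiple of the noise level. That multiple, however, grows at most linearly with the number of iterations already performed.

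Update skipping does not change this order. In the example of section 4, every pair passes the noise control test, and the ill-conditioning builds up from exact data. Lengthening helps because it continues to correct the matrix when the line search can make no progress. Theorem 5.1 shows that this can be done without knowing the noise level.

We do not claim that the powers of $\kappa$ in our bounds are sharp, and the lower bound does not apply to methods that reset $H_k$. Theorem 5.1 also says nothing about the quality of $H_k$ once the stated accuracy has been reached. The noise control condition continues to protect the pairs in that regime, which may matter when the noise is intermittent. We have not tested Algorithm 1 numerically.
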